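\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{An elementary proof of consistency and asymptotic normality for robust
estimation of the Generalized Extreme-Value distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Extreme-Value distribution can be fitted robustly by minimizing a
density power divergence with tuning parameter $\alpha>0$. The main theorem of
Huet and Prosdocimi (2025) states that the resulting estimator is consistent and
asymptotically normal when the shape parameter exceeds $-(1+\alpha)/(2+\alpha)$.
We give a short, self-contained proof on this whole range. Because the support
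moves with the parameter, the Hessian of the criterion need not have an integrable
envelope. We show that its Taylor remainder at the true parameter does have one.
The strong law of large numbers and the central limit theorem then suffice, and
positive, zero and negative shapes are treated together. We also make the domain
of minimization precise. The unrestricted criterion is unbounded below, and the
theorem holds both for local minimization and for global minimization with the
shape confined to $[-1,L]$, for any $L$ above the true shape.
\end{abstract}

\section{Introduction}

The \textit{Generalized Extreme-Value} (GEV) distribution is the standard model
for block maxima, such as annual peak river flows \citep[see][]{coles}. Its support
depends on its parameters, which complicates the asymptotic theory of estimators
based on its density. For the \textit{Maximum Likelihood} (ML) estimator, work
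begun by \citet{smith} led to a proof of consistency for shapes above $-1$
\citep{dombry} and to a proof of asymptotic normality, by empirical process
methods, for shapes above $-1/2$ \citep{bucher}. Global optimality was studied by
\citet{zhang}.

The \textit{Minimum Density Power Divergence} (MDPD) estimator of \citet{basu} is a
robust alternative to ML. It was developed for the generalized Pareto distribution
by \citet{juarez03} and \citet{juarez04}, and general regularity conditions are
given by \citet{juarez06}. \citet{huet} adapted it to the GEV distribution. Their
Theorem~3.1 asserts existence, consistency and asymptotic normality, and theirs is
the only earlier proof that we know of. For existence and consistency, it refers to
the generalized Pareto argument of \citet{juarez03}, which rests in turn on
\citet{hoffmann}. For normality, it quotes Corollary~A.3.4 of \citet{juarez03} and
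checks four conditions, by cases on the sign of the shape, from nine explicit
formulas for the score and the information.

In this paper, we prove the theorem directly, without any general theorem on
M-estimators. The idea is visible in the inequality
\begin{equation}\label{eq:model}
 \big|(r+h)_+^\beta-r^\beta-\beta r^{\beta-1}h\big|\le C_\beta\,h^2\,r^{\beta-2},
 \qquad r>0,\quad h\in\R,\quad 0<\beta<2 .
\end{equation}
Think of $r$ as the distance from an observation to the true endpoint of the
support, and of $h$ as a displacement of that endpoint. The bound involves only the
true distance $r$, and it remains valid when the endpoint crosses the observation.
For the GEV distribution function $F$, the role of $r$ can be played by a power of
$F(1-F)$, whatever the sign of the shape. Since $F(X)$ is uniformly distributed,
every integrability condition reduces to $\int_0^1\{u(1-u)\}^{-p}du<\infty$ for
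$p<1$. This gives a quadratic expansion of the criterion, from which the existence,
consistency and normality of a local minimizer follow together.

The passage from such an expansion to normality is the classical comparison
argument; see \citet{pollard} and \citet[proof of Theorem~5.23]{vaart}. Treating
observations near the endpoint separately is also a feature of \citet{bucher}, who
can discard them. On the range considered here they must be kept (see
Remark~\ref{rem:endpoint}).

Section~\ref{sec:background} sets the notation. Section~\ref{sec:main} states the
theorem and discusses its hypotheses, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:bounds} proves the one lemma we need on the GEV family, and
Appendix~\ref{app:proof} proves the theorem.

\section{Background}\label{sec:background}

We first write the GEV distribution in terms of its usual Gumbel reduced variate,
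and then recall the divergence of \citet{basu}.

\subsection{Generalized extreme value distribution}

For $\theta=(\mu,\sigma,\xi)\in\R\times\R_{>0}\times\R$, let
$D_\theta=\{x:\sigma+\xi(x-\mu)>0\}$. The relation
\begin{equation}\label{eq:y}
 x=\mu+\sigma\int_0^y e^{\xi s}\,ds
\end{equation}
is an increasing bijection between $y\in\R$ and $x\in D_\theta$, and $y$ is a smooth
function of $(x,\theta)$, including at $\xi=0$. On $D_\theta$, the GEV distribution
function and density are
\begin{equation}\label{eq:gev}
 F(x;\theta)=\exp(-e^{-y}),\qquad
 f(x;\theta)=\sigma^{-1}\exp\big(-(1+\xi)y-e^{-y}\big).
\end{equation}
Outside $D_\theta$, we have $f=0$ and $F\in\{0,1\}$. The function
\[
 v(x;\theta)=F(x;\theta)\{1-F(x;\theta)\}
\]
is continuous in $(x,\theta)$, and it is positive exactly when $x\in D_\theta$.

\subsection{Minimum density power divergence estimators}

Fix $\alpha>0$. For densities $g$ and $f$ on $\R$, set
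\begin{equation}\label{eq:dpd}
 d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)gf^\alpha
 +\frac1\alpha g^{1+\alpha}\Big\}\,dx .
\end{equation}
The integrand vanishes at $f=g$, and its derivative in $f$ is
$(1+\alpha)f^{\alpha-1}(f-g)$. It is therefore nonnegative, and it increases
strictly as $f$ moves away from $g$ on either side.

Let $X_1,X_2,\dots$ be i.i.d.\ with density $g$, and write
$P\phi=\mathbb{E}\,\phi(X_1)$ and $P_n\phi=n^{-1}\sum_{j\le n}\phi(X_j)$. The MDPD
criterion is obtained from \eqref{eq:dpd} by dropping the last term and replacing
$Pf^\alpha$ by $P_nf^\alpha$.

\section{MDPD estimator for GEV distributions}\label{sec:main}

For the GEV family and $\xi>-(1+\alpha)/\alpha$, the criterion is
\begin{equation}\label{eq:H}
 H_n(\theta)=I(\theta)-\Big(1+\frac1\alpha\Big)P_nf^\alpha(\cdot\,;\theta),\qquad
 I(\theta)=\int f^{1+\alpha}(x;\theta)\,dx
 =\frac{\Gamma(\alpha(1+\xi)+1)}{\sigma^\alpha(1+\alpha)^{\alpha(1+\xi)+1}},
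\end{equation}
where the integral is computed by substituting $t=e^{-y}$. By a \textit{sequence of
MDPD estimators over} a set $\Theta$, we mean measurable functions $\hat\theta_n$ of
$X_1,\dots,X_n$ which, almost surely, minimize $H_n$ over $\Theta$ for all large
$n$.

Let $\nabla$ denote differentiation in $\theta$ at fixed $x$. On $D_\theta$, the
score is $S=\nabla\log f$ and the information is $i=-\nabla^2\log f$. With all
functions evaluated at the true parameter $\theta_0$, put
\[
 U_\alpha=\int Sf^{1+\alpha}dx,\qquad
 J_\alpha=\int SS^\top f^{1+\alpha}dx,\qquad
 K_\alpha=\int SS^\top f^{1+2\alpha}dx-U_\alpha U_\alpha^\top .
\]

\begin{theorem}[Consistency and asymptotic normality]\label{th:main}
Let $\alpha>0$ and $g=f(\cdot\,;\theta_0)$, where $\theta_0=(\mu_0,\sigma_0,\xi_0)$
and $\xi_0>-(1+\alpha)/(2+\alpha)$. Let $L<\infty$, and let $\Theta$ be any subset
of $\R\times\R_{>0}\times[-1,L]$ with $\theta_0$ in its interior. Then $J_\alpha$
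and $K_\alpha$ are finite, $J_\alpha$ is positive definite, and a sequence of MDPD
estimators over $\Theta$ exists. Every such sequence converges to $\theta_0$ almost
surely, and
\[
 \sqrt n\,(\hat\theta_n-\theta_0)\overset{d}{\longrightarrow}
 \mathcal N\big(0,\,J_\alpha^{-1}K_\alpha J_\alpha^{-1}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The assumptions on $\alpha$ and
$\theta_0$, and the limit law, are those of \citet[Theorem~3.1]{huet}. Taking for
$\Theta$ a small ball gives a consistent and asymptotically normal sequence of local
minimizers of $H_n$. Taking a compact subset of $\{\xi>-1\}$ gives minimizers that
exist for every $n$. Taking $\Theta=\R\times\R_{>0}\times[-1,L]$ leaves the location
and the scale free.

\begin{remark}[Domain of minimization]\label{rem:domain}
\citet{huet} write the estimator as a minimizer over all
$\xi>-(1+\alpha)/\alpha$. This cannot be taken literally, because $H_n$ is unbounded
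below on that set for every sample, in two ways.

First, fix $\sigma$ and $\xi<-1$, and let the endpoint $\mu-\sigma/\xi$ decrease to
$X_1$. Then $I(\theta)$ is constant and $f(X_1;\theta)\to\infty$, so
$H_n(\theta)\to-\infty$.

Second, let $k=\alpha(1+\xi)>0$, and choose $\mu$ so that the mode, given by
$e^{-y}=1+\xi$, lies at $X_1$. By Stirling's formula,
\[
 \frac{I(\theta)}{f^\alpha(X_1;\theta)}
 =\frac{\Gamma(k+1)}{(1+\alpha)^{k+1}}\Big(\frac{\alpha e}{k}\Big)^{k}
 \longrightarrow0\qquad(k\to\infty).
\]
Fix $\xi$ so that this ratio is below $1/n$. Then
$H_n(\theta)\le-f^\alpha(X_1;\theta)/(n\alpha)\to-\infty$ as $\sigma\to0$.

Thus neither of the two bounds on the shape in $\Theta$ can be dropped. The
likelihood degenerates in the same two directions \citep[see][]{dombry,zhang}.
\end{remark}

\begin{remark}[The moving endpoint]\label{rem:endpoint}
For $-1<\xi<0$, the function $f^\alpha i_{\mu\mu}$ is of order
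$r^{\alpha(1+\xi)/|\xi|-2}$ at a small distance $r$ from the endpoint. If
$\xi_0<-\alpha/(2+\alpha)$, its supremum over any neighborhood of $\theta_0$ is
therefore infinite with positive probability, and the textbook argument by a
dominated Hessian is not available. If $\xi_0\le-1/2$, the probability of an
observation within $n^{-1/2}$ of the endpoint does not tend to zero, and the support
condition in Proposition~2.1 of \citet{bucher} fails too. Step~1 of
Appendix~\ref{app:proof} handles both difficulties.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The asymptotic theory of the MDPD estimator for the GEV distribution follows from a
dominated Taylor remainder. The threshold $-(1+\alpha)/(2+\alpha)$ enters once, as
the condition for a power of a uniform variable to be integrable. The quadratic
expansion uses little about the GEV family beyond the bounds of
Lemma~\ref{lem:bounds}, so the method may be useful for other families with a moving
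endpoint. Like the original theorem, ours assumes a correctly specified model.

\appendix

\section{Score and information function of the GEV distribution}\label{app:bounds}

We write $|\cdot|$ for the Euclidean or operator norm, and $C$ for a constant that
may change from line to line but does not depend on $x$, $\theta$ or $n$.

\begin{lemma}\label{lem:bounds}
Let $0<c<1$, and let $B$ be a compact set of parameters on which $\xi>-c$. For
$\theta\in B$ and $x\in D_\theta$,
\[
 f\le|\nabla F|\le Cv^{1-c},\qquad |S|\le Cv^{-c},\qquad |i|\le Cv^{-2c}.
\]
Moreover, for each $\theta\in B$, the three components of $S$ are linearly
independent functions of $x$.
\end{lemma}

\begin{proof}
The first inequality holds because $f=-\partial F/\partial\mu$. Differentiating
\eqref{eq:y} at fixed $x$ gives
\[
 \nabla y=A(\theta,y):=-\Big(\frac{e^{-\xi y}}{\sigma},\
 \frac1\sigma\int_0^ye^{-\xi s}ds,\ \int_0^y(y-s)e^{-\xi s}ds\Big)^{\!\top}.
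\]
Let $\partial_\theta$ and $\partial_y$ be the partial derivatives of a function of
$(\theta,y)$. By \eqref{eq:gev} and the chain rule,
\begin{equation}\label{eq:chain}
 \nabla F=Fe^{-y}A,\qquad
 S=(e^{-y}-1-\xi)A-(0,\sigma^{-1},y)^\top,\qquad
 -i=\partial_\theta S+(\partial_yS)A^\top .
\end{equation}

Let $y\ge0$, so that $e^{-y}/(2e)\le v\le e^{-y}$. Choose $c'\in[0,c)$ with
$-\xi\le c'$ on $B$. Then $e^{-\xi s}\le e^{c'y}$ for $0\le s\le y$. Hence $A$, $S$
and their first partial derivatives are bounded by
$C(1+y)^3e^{c'y}\le Ce^{cy}\le Cv^{-c}$, and \eqref{eq:chain} gives the three bounds.

Let $y\le0$, so that $F/2\le v\le F=\exp(-e^{|y|})$. By \eqref{eq:chain}, each of
$\nabla F/F$, $S$ and $i$ is bounded by $Ce^{C|y|}\le Cv^{-c}$, and the three bounds
follow again.

Finally, suppose that $a^\top S=0$ on $D_\theta$. The derivative of $a^\top\nabla F$
in $x$ is $fa^\top S=0$, and $\nabla F\to0$ as $v\to0$. So $a^\top\nabla F=0$, that
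is, $a^\top A=0$ for all $y$. The components of $A$ vanish at $y=0$ to orders
exactly $0$, $1$ and $2$, whence $a=0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

By the assumption on $\xi_0$, we can choose $c$ with
\[
 \max\Big(-\xi_0,\frac{\alpha}{2+\alpha}\Big)<c<\frac{1+\alpha}{2+\alpha},
 \qquad\text{so that}\qquad p:=2c-\alpha(1-c)\in(0,1).
\]
Let $B\subset\Theta\cap\{\xi>-c\}$ be a closed ball centered at $\theta_0$.
Increments $h$ are always such that $\theta_0+h\in B$. By Lemma~\ref{lem:bounds},
$f$ is bounded and is continuous in $\theta\in B$, and for $x\in D_\theta$,
\begin{equation}\label{eq:envelope}
 f^\alpha\big(|S|^2+|i|\big)\le Cv^{-p},\qquad\text{where}\qquad
 \int_{D_\theta}v^{-p}f\,dx=\int_0^1\{u(1-u)\}^{-p}du<\infty .
\end{equation}
Thus $U_\alpha$, $J_\alpha$ and $K_\alpha$ are finite. The last assertion of the
lemma shows that $J_\alpha$ is positive definite.

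Steps~1 and~2 expand the two terms of $H_n$. Step~3 deduces the theorem on a small
ball. Step~4 is needed only to pass from that ball to $\Theta$.

\paragraph{1. The Taylor remainder is dominated.}
Fix $x\in D_{\theta_0}$, and consider $m=f^\alpha/\alpha$ and $\rho=v^c$ as
functions of $\theta\in B$. Where $\rho>0$, we have
\[
 \nabla m=f^\alpha S,\qquad \nabla^2m=V:=f^\alpha(\alpha SS^\top-i),\qquad
 \nabla\rho=cv^{c-1}(1-2F)\nabla F .
\]
Set $\beta=\alpha(1-c)/c=2-p/c\in(0,2)$. Lemma~\ref{lem:bounds} then gives, for some
constant $\Lambda>0$,
\begin{equation}\label{eq:gauge}
 |\nabla\rho|\le\Lambda,\qquad |\nabla^jm|\le C\rho^{\beta-j}\quad(j=0,1,2).
\end{equation}
Where $\rho=0$, we have $m=0$, so the bound for $j=0$ still holds. Since $\rho$ is
continuous and nonnegative, it is $\Lambda$-Lipschitz on all of $B$. Indeed, on any
segment, apply the mean value theorem from the end where $\rho$ is larger up to the
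first point where it takes the value at the other end.

Write $\rho_0=\rho(\theta_0)>0$ and
$T(h)=m(\theta_0+h)-m(\theta_0)-h^\top\nabla m(\theta_0)$. We claim the following
analogue of \eqref{eq:model}:
\begin{equation}\label{eq:key}
 |T(h)|\le C|h|^2\rho_0^{\beta-2}=C|h|^2\,v(x;\theta_0)^{-p}.
\end{equation}
Let $\tau=|h|/\rho_0$. If $\tau\le1/(2\Lambda)$, then $\rho\ge\rho_0/2$ on the
segment from $\theta_0$ to $\theta_0+h$, and \eqref{eq:key} follows from Taylor's
formula and \eqref{eq:gauge} with $j=2$. If $\tau>1/(2\Lambda)$, we use
$\rho(\theta_0+h)\le\rho_0(1+\Lambda\tau)$ and bound the three terms of $T(h)$
separately:
\[
 |T(h)|\le C\rho_0^\beta\big\{(1+\Lambda\tau)^\beta+1+\tau\big\}
 \le C\rho_0^\beta\tau^2 .
\]
This proves \eqref{eq:key}. Now define
\[
 R_\delta(x)=\sup_{0<|h|\le\delta}|h|^{-2}\,
 \big|T(h)-\tfrac12h^\top V(x;\theta_0)h\big|,
\]
which is measurable because $T$ is continuous in $h$. For each $x\in D_{\theta_0}$,
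the function $m$ is smooth near $\theta_0$, so $R_\delta(x)\to0$ as $\delta\to0$.
Also $R_\delta\le Cv(\cdot\,;\theta_0)^{-p}$, by \eqref{eq:envelope} and
\eqref{eq:key}. Dominated convergence yields
\begin{equation}\label{eq:R}
 PR_\delta\longrightarrow0\qquad(\delta\to0).
\end{equation}

\paragraph{2. The integral term.}
Fix $h$ and $x\in\R$, and let $\varphi(t)=f^{1+\alpha}(x;\theta_0+th)/(1+\alpha)$
for $t\in[0,1]$. The condition $x\in D_{\theta_0+th}$ is a polynomial inequality in
$t$, so it defines finitely many intervals. Off these intervals, $\varphi=0$. On
them, Lemma~\ref{lem:bounds} gives $|\varphi|+|\varphi'|\le Cv^{1-p}$, and
\[
 \varphi''(t)=h^\top(Wf)(x;\theta_0+th)\,h,\qquad W:=V+f^\alpha SS^\top .
\]
Since $p<1$, the function $\varphi$ is $C^1$ on $[0,1]$ and is $C^2$ off a finite
set. Taylor's formula with integral remainder therefore holds whenever $\varphi''$
is integrable. By \eqref{eq:envelope}, $\int_0^1\!\int|\varphi''|\,dx\,dt<\infty$.
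So the formula holds for almost every $x$, and Fubini's theorem gives
\[
 \frac{I(\theta_0+h)-I(\theta_0)}{1+\alpha}
 =h^\top U_\alpha+\int_0^1(1-t)\,h^\top\overline W(\theta_0+th)\,h\,dt,\qquad
 \overline W(\theta)=\int_0^1W\big(F^{-1}(u;\theta);\theta\big)\,du .
\]
The last integrand is continuous in $\theta$ and bounded by $C\{u(1-u)\}^{-p}$, so
$\overline W$ is continuous. Writing $V_0=V(\cdot\,;\theta_0)$, we have
$\overline W(\theta_0)=PV_0+J_\alpha$, and hence
\begin{equation}\label{eq:I}
 \frac{I(\theta_0+h)-I(\theta_0)}{1+\alpha}
 =h^\top U_\alpha+\tfrac12h^\top(PV_0+J_\alpha)h+o(|h|^2).
\end{equation}

\paragraph{3. Existence, consistency and normality on a ball.}
Let $Z_n=P_n(f^\alpha S)(\cdot\,;\theta_0)-U_\alpha$. This is an average of centered
i.i.d.\ vectors with covariance $K_\alpha$, so $Z_n\to0$ almost surely and
$\sqrt nZ_n\overset{d}{\to}\mathcal N(0,K_\alpha)$. Since
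$H_n=I-(1+\alpha)P_nm$, Steps~1 and~2 give
\begin{equation}\label{eq:quadratic}
 \frac{H_n(\theta_0+h)-H_n(\theta_0)}{1+\alpha}
 =-h^\top Z_n+\tfrac12h^\top J_\alpha h+r_n(h),
\end{equation}
where, for $|h|\le\delta$,
\[
 |r_n(h)|\le\big\{\eta(\delta)+P_nR_\delta+|P_nV_0-PV_0|\big\}\,|h|^2 .
\]
Here $\eta(\delta)$ comes from \eqref{eq:I}; it is deterministic and tends to $0$
with $\delta$. By the strong law, almost surely, the term in braces converges to
$\omega(\delta):=\eta(\delta)+PR_\delta$ for all small rational $\delta$. We work on
the event where this holds and $Z_n\to0$. By \eqref{eq:R}, $\omega(\delta)\to0$ as
$\delta\to0$. In particular, $r_n(h_n)=o(|h_n|^2)$ for every sequence $h_n\to0$.

Let $\lambda>0$ be the smallest eigenvalue of $J_\alpha$. Fix a rational $\delta$
with $\omega(\delta)<\lambda/4$ and
$B_\delta:=\{|\theta-\theta_0|\le\delta\}\subset B$. The continuous function $H_n$
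attains its minimum on $B_\delta$, and the lexicographically smallest minimizer is
measurable. Let $\theta_0+\hat h_n$ be any measurable minimizer. Comparing
$\hat h_n$ with $0$ in \eqref{eq:quadratic} gives, for large $n$,
\[
 0\ge-|\hat h_n|\,|Z_n|+\frac\lambda4|\hat h_n|^2,\qquad\text{so}\qquad
 |\hat h_n|\le\frac4\lambda|Z_n|\longrightarrow0 .
\]
This is consistency. Next, compare $\hat h_n$ with $h_n^*=J_\alpha^{-1}Z_n$, which
satisfies $|h_n^*|\le\delta$ for large $n$. Completing the square in
\eqref{eq:quadratic} gives
\[
 \frac\lambda2|\hat h_n-h_n^*|^2\le r_n(h_n^*)-r_n(\hat h_n)=o(|Z_n|^2).
\]
Hence $\sqrt n\,\hat h_n=J_\alpha^{-1}\sqrt nZ_n+o_P(1)$, which converges in
distribution to $\mathcal N(0,J_\alpha^{-1}K_\alpha J_\alpha^{-1})$.

\paragraph{4. From the ball to $\Theta$.}
It suffices to show that, almost surely, every sequence $\theta_n\in\Theta$ with
$H_n(\theta_n)\le H_n(\theta_0)$ converges to $\theta_0$. Indeed, we then have
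$H_n>H_n(\theta_0)$ on $\Theta\setminus B_\delta$ for large $n$, so the minimizers
over $\Theta$ are exactly those over $B_\delta$.

Write $f_\theta=f(\cdot\,;\theta)$ and $d(\theta)=d_\alpha(g,f_\theta)$. Let
$\Delta_n$ be the supremum of $|P_n-P|$ over intervals. It tends to $0$ almost
surely, by the Glivenko--Cantelli theorem. For $-1\le\xi\le L$, \eqref{eq:gev} and
\eqref{eq:H} give $\sup_xf_\theta^\alpha\le C\sigma^{-\alpha}\le CI(\theta)$. The
sets $\{f_\theta^\alpha>t\}$ are intervals, because $\log f$ is concave in $y$.
Integrating over $t$, we obtain
\[
 |(P_n-P)f_\theta^\alpha|\le\Delta_n\sup_xf_\theta^\alpha
 \le C\Delta_nI(\theta)\le C\Delta_n\{d(\theta)+1\}.
\]
The last inequality follows from \eqref{eq:dpd} and Young's inequality
$(1+1/\alpha)gf^\alpha\le\frac12f^{1+\alpha}+Cg^{1+\alpha}$. Therefore
\[
 d(\theta_n)=H_n(\theta_n)-H_n(\theta_0)
 +\Big(1+\frac1\alpha\Big)(P_n-P)(f_{\theta_n}^\alpha-f_{\theta_0}^\alpha)
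 \le C\Delta_n\{d(\theta_n)+1\}.
\]
As $d(\theta_n)$ is finite, it follows that $d(\theta_n)\to0$.

Every subsequence thus has a further subsequence along which the integrand of
\eqref{eq:dpd} tends to $0$ almost everywhere. By the monotonicity noted after
\eqref{eq:dpd}, $f_{\theta_n}\to g$ almost everywhere along it. Scheff\'e's lemma
now shows that $F(\cdot\,;\theta_n)\to F(\cdot\,;\theta_0)$. The limit is strictly
increasing on $D_{\theta_0}$, so the quantiles converge. Finally, as in
quantile-based estimation \citep[e.g.,][]{lin}, $\theta$ is a continuous function of
three quantiles. If $q_0,q_1,q_2$ correspond to $y=0,1,2$ in \eqref{eq:y}, then
\[
 \mu=q_0,\qquad \xi=\log\frac{q_2-q_1}{q_1-q_0},\qquad
 \sigma=\frac{q_1-q_0}{\int_0^1e^{\xi s}ds}.
\]
Hence $\theta_n\to\theta_0$, and Theorem~\ref{th:main} is proved. \qed

\end{document}
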